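\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noline]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\opt{{\mathsf{opt}}}
\def\SMK{\mathsf{SMK}}
\def\EDL{\mathsf{EDL}}
\def\PG{\mathsf{PG}}
\def\CR{\mathsf{CR}}
\def\A{\mathcal{A}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}

\begin{document}

\title{Tight Bounds on the Number of Candidate Sets for Non-monotone
Submodular Maximization under an Unknown Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast deterministic algorithms for non-monotone Submodular Maximization under a
Knapsack constraint ($\SMK$) grow two candidate sets and keep the better one. We
ask how much $\ell$ growing sets can achieve when the budget is unknown: the
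algorithm fixes $\ell$ insertion orders, and for each budget it receives the
value of the best affordable prefix. For two orders and unit costs, the optimal
approximation factor is exactly $4$. A greedy algorithm attains it, and nothing
better is possible even with unlimited computation and overlapping sets. For
large $\ell$, the optimal factor is $1+\Theta(\sqrt{\log\ell/\ell})$, for unit
costs and for knapsack costs alike. The upper bound is a reduction that turns any
constant-factor $\SMK$ algorithm into $O(\epsilon^{-2}\log(1/\epsilon))$ orders
at a loss of $1+\epsilon$. Hence the best polynomial-query factor for a known
budget is also attainable for all budgets at once.
\end{abstract}

\section{Introduction}
Submodular Maximization under a Knapsack constraint ($\SMK$) is a basic model of
selection with diminishing returns. The input is a ground set $V$ of $n$ elements
with positive costs, a non-negative submodular function $f$ and a budget $B$. The
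goal is a set of cost at most $B$ with the largest value. Cut problems,
summarization with a redundancy penalty and revenue maximization lead to
instances in which $f$ is not monotone.

For such functions one early choice can destroy the value of all later ones. A
common remedy is to grow two disjoint sets, since they cannot both do too much
harm to an optimal solution. Pham's $\EDL$ algorithm~\cite{pham24} is a
particularly simple example. It lowers a density threshold and gives each element
to the set where it gains more. Elements are never removed, and the budget is
used only to scale the thresholds and to block insertions that do not fit.

This suggests regarding the two insertion orders, which we call \emph{chains}, as
the output. If a few chains contained a good prefix for every budget, one could
compute them before the budget is decided, and follow a growing budget by only
adding elements to a few stored solutions. For a monotone function and unit
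costs, the single greedy chain has this property. For a non-monotone function,
one chain gives no constant factor. We therefore ask:
\textit{What is the best factor that two chains can guarantee for all budgets at
once, and how many chains are needed before not knowing the budget costs almost
nothing?}

\paragraph{Our contributions.}
We give tight answers to both parts (see Table~\ref{tab:1}).
\begin{itemize}
\item For unit costs, the optimal factor of two chains is exactly $4$
(Theorems~\ref{thm:pg} and~\ref{thm:two}). The lower bound does not restrict
queries or time, and it does not assume that the chains are disjoint. Thus the
constant $4$, familiar from the analyses of two-set greedy algorithms, is forced
on any two sets that grow without knowing the budget.
\item A factor of $1+\epsilon$ requires $\Theta(\epsilon^{-2}\log(1/\epsilon))$
chains in the worst case (Theorems~\ref{thm:cr} and~\ref{thm:many}). For monotone
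functions the number is $\Theta(\epsilon^{-1}\log(1/\epsilon))$. The chains have
to overlap: no fixed number of pairwise disjoint chains has a factor below $2$
(Theorem~\ref{thm:disj}).
\item With polynomially many queries, $O(\epsilon^{-2}\log(1/\epsilon))$ chains
deterministically reach the factor $1/\chi+\epsilon<2.155+\epsilon$, where $\chi$
is the optimal ratio for a known budget~\cite{chen27}.
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\hline
\textbf{Reference}&\textbf{Costs}&\textbf{Chains}&\textbf{Factor}&\textbf{Queries}\\
\hline
InterlaceGreedy (implicit in \cite{kuhnle19})&unit&$4$&$4$&$O(n^2)$\\
$\PG$ (Theorem~\ref{thm:pg})&unit&$2$&$4$&$O(n^2)$\\
$\CR$ (Corollary~\ref{cor:poly})&integer&$O(\epsilon^{-2}\log\frac1\epsilon)$&$1/\chi+\epsilon$&polynomial\\
$\CR$ (Theorem~\ref{thm:cr})&integer&$O(\epsilon^{-2}\log\frac1\epsilon)$&$1+\epsilon$&unlimited\\
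\hline
Lower bound (Theorem~\ref{thm:two})&unit&$2$&$\ge4$&unlimited\\
Lower bound (Theorem~\ref{thm:many})&unit&$\Omega(\epsilon^{-2}\log\frac1\epsilon)$&$1+\epsilon$&unlimited\\
\hline
\end{tabular}
\caption{Guarantees for non-monotone functions that hold for all budgets
simultaneously.}
\label{tab:1}
\end{table}

\paragraph{Paper Organization.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:pre} defines
the problem. Section~\ref{sec:alg} presents and analyzes the two algorithms.
Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:con} lists
open questions.

\section{Related Works}\label{sec:related}
\paragraph{Unknown budget with a monotone function.}
For unit costs, every prefix of the greedy order has factor $e/(e-1)$ for its
size~\cite{nwf78}. Bienkowski {\em et al.}~\cite{bienkowski26} recently improved
on this with an order built from optimal solutions. Lin {\em et al.}~\cite{lin10}
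and Bernstein {\em et al.}~\cite{bernstein22} developed general frameworks for
such incremental problems. They combine offline solutions at geometrically
growing scales, and our second algorithm starts from the same idea. Packing
policies for an unknown knapsack capacity were studied by Kawase
{\em et al.}~\cite{kawase19} and by Klimm and Knaack~\cite{klimm22}. All these
works concern a single order or policy.

\paragraph{Known budget with a non-monotone function.}
Kuhnle~\cite{kuhnle19} obtained the factor $4$ under a cardinality constraint by
letting two greedy sets take turns. His algorithm needs a second pair of sets to
account for the first selected element. It uses the budget only to stop, so it
yields four chains with factor $4$. This is the closest earlier result that we
know. Han {\em et al.}~\cite{han20} introduced the twin greedy rule, which gives
each element to the set where it gains more, and Feldman
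{\em et al.}~\cite{feldman20} analyzed several disjoint sets. For $\SMK$ with
linear query complexity, this approach led to the deterministic factors
$6+\epsilon$~\cite{pham23}, $5+\epsilon$~\cite{pham24} and
$4+\epsilon$~\cite{liu26}. Chen {\em et al.}~\cite{chen27} identified the optimal
ratio $\chi\ge2\sqrt3-3$ for polynomially many queries. In particular, their
Theorem~4 gives a deterministic algorithm for $\SMK$ that finds a
$(\chi-\epsilon)$ fraction of the optimum with $n^{O_\epsilon(1)}$ queries. We are
not aware of earlier bounds on the trade-off between the number of chains and the
factor.

\section{Preliminaries}\label{sec:pre}
A function $f:2^V\to\mathbb{R}_+$ is submodular if $f(e|S)\ge f(e|T)$ for all
$S\subseteq T$ and $e\notin T$, where $f(e|S)=f(S\cup\{e\})-f(S)$. We assume that
$f(\emptyset)=0$ and that $f$ is given by a value oracle. Such a function is
subadditive. Costs are positive integers, $c(S)=\sum_{e\in S}c(e)$ and
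$c_{\max}=\max_ec(e)$. We write $\opt(B)=\max\{f(S):c(S)\le B\}$. As
in~\cite{pham24}, each element is assumed to fit in the budget, so we consider the
integers $B\ge c_{\max}$.

\begin{definition}[$\SMK$ with an unknown budget]
A \emph{chain} is a sequence of distinct elements of $V$, and a \emph{prefix} is
the set of elements in an initial segment. A family of chains has \emph{factor}
$\rho$ if, for every $B\ge c_{\max}$, one of its chains has a prefix $P$ with
$c(P)\le B$ and $\opt(B)\le\rho f(P)$.
\end{definition}

Different chains may share elements. Let $\rho_\ell$ be the infimum of all $\rho$
such that every unit-cost instance has $\ell$ chains with factor $\rho$. Define
$\rho^{\rm knap}_\ell\ge\rho_\ell$ in the same way over all instances.

We use two known facts. If $X\cap Y=\emptyset$, submodularity and non-negativity
give, for every set $O$,
\begin{equation}\label{eq:twin}
f(O)\le f(O\cup X)+f(O\cup Y).
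\end{equation}

\begin{lemma}[{\cite[Lemma 2.2]{bfns14}}]\label{lem:sample}
Let $g$ be non-negative and submodular. If a random set $H$ contains each element
with probability at most $p$, not necessarily independently, then
$\E[g(H)]\ge(1-p)g(\emptyset)$.
\end{lemma}

\section{The Proposed Algorithms}\label{sec:alg}
\subsection{Two chains: $\PG$}
\paragraph{Algorithm description.}
In this subsection all costs equal $1$. The usual analysis of the twin greedy rule
breaks down when the budget test is deleted, because one set can run past the
budget and keep taking elements that the other still needs. Our \textbf{P}aired
\textbf{G}reedy ($\PG$) algorithm moves the sets at the same pace, as
in~\cite{kuhnle19}, but chooses their next elements jointly.

Let $\bot$ stand for adding nothing, with $f(\bot|S)=0$. A pair $(a,b)$ is
\emph{admissible} if $a,b\in(V\setminus(X\cup Y))\cup\{\bot\}$ and they are not the
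same element of $V$.

\begin{algorithm}[h]
\KwIn{$f$, $V$.}
$X\leftarrow$ empty chain, $Y\leftarrow$ empty chain\;
\For{$i=1$ \KwTo $n$}{
$(x_i,y_i)\leftarrow$ an admissible pair $(a,b)$ maximizing $f(a|X)+f(b|Y)$\;
Append $x_i$ to $X$ and $y_i$ to $Y$\;
}
\Return $X,Y$\;
\caption{$\PG$ Algorithm}
\end{algorithm}

\paragraph{Theoretical analysis.}
We use the following notation.
\begin{itemize}
\item $X^i$ and $Y^i$ are the two sets after round $i$. They are disjoint prefixes
with at most $i$ elements each.
\item $\Delta_i=f(x_i|X^{i-1})+f(y_i|Y^{i-1})$, so that
$\sum_{i\le k}\Delta_i=f(X^k)+f(Y^k)$.
\end{itemize}

\begin{lemma}\label{lem:pairs}
Let $2\le k\le n$ and $|O|\le k$. There are pairs $(a_i,b_i)$, $1\le i\le k$, each
admissible in its round $i$, such that, ignoring $\bot$, the $a_i$ list
$O\setminus X^k$ and the $b_i$ list $O\setminus Y^k$ without repetition.
\end{lemma}
\begin{proof}
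Set $a_i=y_i$ if $y_i\in O$, and $b_i=x_i$ if $x_i\in O$. Call the other positions
free, and let $L=O\setminus(X^k\cup Y^k)$. There are $k-|O\cap Y^k|\ge|L|$ free
$a$-positions, and likewise at least $|L|$ free $b$-positions. It suffices to give
each element of $L$ its own free position of each kind, in two different rounds,
and to fill the remaining positions with $\bot$. For $L=\emptyset$ there is nothing
to assign.

\textbf{Case 1.} $|L|\ge2$. Assign the $a$-positions arbitrarily and pick $|L|$ free
$b$-positions. The forbidden assignments to these form a matching in
$K_{|L|,|L|}$, and this graph still has a perfect matching after a matching is
removed.

\textbf{Case 2.} $|L|=1$. There are $2k-(|O|-1)\ge3$ free positions, including one of
each kind. So two of different kinds lie in different rounds.
\end{proof}

\begin{theorem}\label{thm:pg}
For unit costs, $\PG$ uses $O(n^2)$ queries and returns two disjoint chains with
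factor $4$. For $\epsilon\in(0,1)$, a variant has factor $4+\epsilon$ and uses
$O(n\log(n/\epsilon)/\epsilon)$ queries.
\end{theorem}
\begin{proof}
Each round takes $O(n)$ queries. It suffices to consider budgets $k\le n$. For
$k=1$ we have $f(X^1)+f(Y^1)\ge\opt(1)$, since every pair $(e,\bot)$ is admissible.
For $k\ge2$, apply Lemma~\ref{lem:pairs} to an optimal set $O$. By \eqref{eq:twin}
and submodularity,
\begin{equation}\label{eq:pg}
\opt(k)\le f(X^k)+f(Y^k)+\sum_{i=1}^k\bigl(f(a_i|X^{i-1})+f(b_i|Y^{i-1})\bigr).
\end{equation}
The $i$-th summand is at most $\Delta_i$. Hence $\opt(k)\le2f(X^k)+2f(Y^k)$.

The variant uses lazy evaluation with a parameter $\delta$. For each element and
each chain, store the last computed gain, and discard the element for that chain
once this gain is below $\delta\,\opt(1)/n$. Select the best admissible pair by
stored gains and recompute its two gains. Accept it if neither fell by more than a
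factor $1+\delta$, and otherwise select again. Each stored gain causes
$O(\log(n/\delta)/\delta)$ rejections. Stored gains are upper bounds on the true
ones, so the $i$-th summand of \eqref{eq:pg} is at most
$(1+\delta)\Delta_i+2\delta\,\opt(1)/n$. The same bound applies to $(e,\bot)$ when
$k=1$. The factor is therefore at most $(4+2\delta)/(1-2\delta)$, which is at most
$4+\epsilon$ for $\delta=\epsilon/12$.
\end{proof}

\subsection{Many chains: $\CR$}
\paragraph{Algorithm description.}
Costs are now arbitrary positive integers. The \textbf{C}hain \textbf{R}ecycling
($\CR$) algorithm receives $\epsilon\in(0,1/2]$ and a deterministic $\SMK$ algorithm
$\A$ with factor $\beta\ge1$. Let $\A(b)$ be its output for budget $b$. We may assume
$f(\A(c_{\max}))>0$, since otherwise $f$ is identically zero. Put
\[
\delta=\frac1{3\lceil4/\epsilon\rceil},\qquad
m=\Bigl\lceil\log_{1+\delta}\frac{36\beta}{\delta^2}\Bigr\rceil,\qquad
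\ell=m+\frac m\delta .
\]

\noindent\textbf{Step 1} finds one solution for each value level
$\lambda_j=(1+\delta)^jf(\A(c_{\max}))$. Let $J$ be the largest $j\ge0$ with
$\lambda_j\le f(\A(c(V)))$, or $0$ if there is none. Put $b_0=c_{\max}$. For
$1\le j\le J$, bisection on $[c_{\max},c(V)]$ finds an integer $b_j>c_{\max}$ with
\begin{equation}\label{eq:bisect}
f(\A(b_j-1))<\lambda_j\le f(\A(b_j)).
\end{equation}
This does not require $f(\A(b))$ to be monotone in $b$. Put $T_j=\A(b_j)$.

\noindent\textbf{Step 2} appends most of $T_j$ to a chain that has not been used
recently. The contents of that chain are cheap, but they may still reduce the value
of $T_j$. To control this, we delete from $T_j$ all elements of much earlier
solutions. Then no element enters many chains, and some idle chain is almost
harmless.

\begin{algorithm}[h]
\KwIn{$f$, $V$, $c$, $\A$, $\epsilon$.}
\tcp{Step 1: One solution per level}
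Compute $b_j$ and $T_j$ for $0\le j\le J$, and create $\ell$ empty chains\;
\tcp{Step 2: Distribute the solutions}
\For{$j=0$ \KwTo $J$}{
$U\leftarrow T_j\setminus\bigcup_{i\le j-m}T_i$\;
\If{$j\ge m$ and $c(U)>(1-\delta)b_j$}{
Take $1/(3\delta)$ disjoint subsets $R_a\subseteq U$, each with cost in
$[\delta b_j,2\delta b_j)$\;
$U\leftarrow$ the most valuable of the sets $U\setminus R_a$\;
}
Call a chain idle if it was not chosen in any iteration $i$ with $j-m<i<j$\;
Choose an idle chain $H$ maximizing $f(H\cup U)$, and append $U$ to it\;
}
\Return the $\ell$ chains\;
\caption{$\CR$ Algorithm}
\end{algorithm}

\paragraph{Theoretical analysis.}
We first show that old levels are negligible in both cost and value.

\begin{lemma}\label{lem:old}
For every $j\le J$ we have $\sum_{i\le j-m}b_i\le\delta b_j$ and
$\sum_{i\le j-m}\opt(b_i)\le\delta\lambda_j$.
\end{lemma}
\begin{proof}
Let $b'\ge b\ge c_{\max}$. A set of cost at most $b'$ can be cut into consecutive
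parts of cost at most $b$ so that any two neighboring parts together cost more than
$b$. There are fewer than $2b'/b+1$ parts, so
\begin{equation}\label{eq:growth}
\opt(b')\le3(b'/b)\,\opt(b).
\end{equation}
For $i\ge1$, \eqref{eq:bisect} gives $\opt(b_i-1)<\beta\lambda_i$. Since
$b_i\le2(b_i-1)$, we get $\opt(b_i)\le6\beta\lambda_i$. This also holds for $i=0$.
By the choice of $m$,
\[
\sum_{i\le j-m}\lambda_i\le\frac{2}{\delta}(1+\delta)^{-m}\lambda_j
\le\frac{\delta\lambda_j}{18\beta},
\]
which proves the second claim. For $i\le j-m$ it follows that
$\opt(b_i)<\lambda_j\le\opt(b_j)$, so $b_i<b_j$. Now \eqref{eq:growth} gives
$\lambda_j\le18\beta\lambda_ib_j/b_i$. Summing
$b_i\le18\beta b_j\lambda_i/\lambda_j$ proves the first claim.
\end{proof}

\begin{lemma}\label{lem:prefix}
Iteration $j$ is well defined and creates a prefix $P_j$ with $c(P_j)\le b_j$ and
$f(P_j)\ge(1-5\delta)\lambda_j$.
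\end{lemma}
\begin{proof}
By subadditivity and Lemma~\ref{lem:old}, the initial set $U$ satisfies
\[
f(U)\ge f(T_j)-\sum_{i\le j-m}f(T_j\cap T_i)\ge(1-\delta)\lambda_j .
\]
Suppose that the test succeeds. Then $c_{\max}=b_0\le\delta b_j$ by
Lemma~\ref{lem:old}, and $c(U)>2b_j/3$. So the sets $R_a$ can be filled one after
another. Submodularity gives
\[
\sum_a\bigl(f(U)-f(U\setminus R_a)\bigr)
\le f(U)-f\Bigl(U\setminus\bigcup_aR_a\Bigr)\le f(U).
\]
Thus the best removal loses at most a $3\delta$ fraction of $f(U)$, and it leaves
cost at most $(1-\delta)b_j$.

Every idle chain is contained in $\bigcup_{i\le j-m}T_i$. It is therefore disjoint
from $U$ and costs at most $\delta b_j$, and it is empty if $j<m$. Hence
$P_j=H\cup U$ costs at most $b_j$.

If $T_i$ is the first solution containing an element $e$, then $e$ can be appended
only in iterations $i,\dots,i+m-1$. So each element lies in at most $m$ chains. At
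least $m/\delta$ chains are idle, so a uniformly random idle chain contains each
element with probability at most $\delta$. Lemma~\ref{lem:sample} with
$g=f(\cdot\cup U)$ shows that $f(P_j)\ge(1-\delta)f(U)$. Finally,
$(1-\delta)^2(1-3\delta)\ge1-5\delta$.
\end{proof}

\begin{theorem}\label{thm:cr}
$\CR$ returns $\ell=O(\epsilon^{-2}\log(\beta/\epsilon))$ chains with factor
$(1+\epsilon)\beta$. It has $O(\log(2\beta n)/\epsilon)$ levels, each taking
$O(\log(2c(V)))$ calls to $\A$ and $O(\ell)$ further queries. If $f$ is monotone,
$m=O(\epsilon^{-1}\log(\beta/\epsilon))$ chains suffice.
\end{theorem}
\begin{proof}
The number of levels follows from
$\opt(c(V))\le n\,\opt(c_{\max})\le n\beta\lambda_0$. Fix $B\ge c_{\max}$. Let $j\ge0$
be the largest index with $\beta\lambda_j\le\opt(B)$, or $0$ if there is none. Then
$j\le J$, because $\opt(B)\le\beta f(\A(c(V)))$. Also $b_j\le B$. This is clear for
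$j=0$, and for $j\ge1$ it follows from $\opt(b_j-1)<\beta\lambda_j\le\opt(B)$. By
Lemma~\ref{lem:prefix}, $P_j$ fits in $B$ and
\[
\opt(B)\le(1+\delta)\beta\lambda_j\le\frac{1+\delta}{1-5\delta}\,\beta f(P_j)
\le(1+\epsilon)\beta f(P_j),
\]
since $\delta\le\epsilon/12$. For monotone $f$, any idle chain satisfies
$f(H\cup U)\ge f(U)$, and among $m$ chains one is always idle.
\end{proof}

Taking for $\A$ the algorithm of Chen {\em et al.} quoted in
Section~\ref{sec:related}, and rescaling $\epsilon$, gives the following.

\begin{corollary}\label{cor:poly}
For fixed $\epsilon\in(0,1/2]$, a deterministic algorithm finds
$O(\epsilon^{-2}\log(1/\epsilon))$ chains with factor $1/\chi+\epsilon$, using a number
of queries polynomial in $n$ and $\log c(V)$.
\end{corollary}

\section{Lower Bounds}\label{sec:lower}
All instances in this section have unit costs. We show that good chains do not
exist, so the bounds apply to every algorithm.

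\subsection{Instance description}
An instance is a finite sequence of \emph{stages} $\sigma=1,2,\dots$, defined one
after another. Stage $\sigma$ introduces a set $V_\sigma$ of new elements, divided
into groups $D_t$ whose sizes have prescribed rational ratios. Put
$p_t(S)=|S\cap D_t|/|D_t|$. The stage has a function $\varphi_\sigma$, which is a sum
of terms of the form
\begin{equation}\label{eq:term}
\Bigl(1-\frac{|S\cap Z|}{K}\Bigr)\,G(p(S)).
\end{equation}
Here $K\ge1$, and $Z$ is a set of at most $K$ elements of earlier stages. The function
$G$ is the multilinear extension of a monotone submodular function on the groups, with
$G(0)=0$. Thus $G$ is affine in each coordinate, and its partial derivatives are
non-negative and non-increasing in all coordinates. For $K=1$ and $Z=\{z\}$, the first
factor is $\one[z\notin S]$.

Each term \eqref{eq:term} is non-negative and submodular. Indeed, the gain of an
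element of $D_t$ is $(1-|S\cap Z|/K)\,\partial_tG(p(S))/|D_t|$, the gain of an element
of $Z$ is $-G(p(S))/K$, and both are non-increasing in $S$.

Fix $\eta>0$. Let $n_\sigma=|V_1\cup\dots\cup V_\sigma|$ and $n_0=0$. For each stage,
first choose a weight $W_\sigma\ge1$ with
\begin{equation}\label{eq:past}
\sum_{\tau<\sigma}W_\tau\max_S\varphi_\tau(S)\le\eta W_\sigma/2 .
\end{equation}
Then make its groups so large that
\begin{equation}\label{eq:future}
W_\sigma\varphi_\sigma(S)\le\eta\,2^{-\sigma}\quad\text{whenever }|S|\le n_{\sigma-1}.
\end{equation}
This is possible because each $G$ is continuous and vanishes at $0$. The objective is
$f=\sum_\sigma W_\sigma\varphi_\sigma$.

For a chain $X$, let $X[\sigma]$ be the set of its first $n_\sigma$ elements, or the
whole chain if it is shorter.

\begin{lemma}\label{lem:serve}
Suppose that a family of chains has factor $1/\alpha$, where $2\eta<\alpha\le1$. Let
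$O\subseteq V_\sigma$ with $\varphi_\sigma(O)\ge1$. Then some chain $X$ has a prefix $P$
with
\[
X[\sigma-1]\subseteq P\subseteq X[\sigma],\qquad|P|\le|O|,\qquad
\varphi_\sigma(P)\ge(\alpha-\eta)\varphi_\sigma(O).
\]
In this situation we say that $X$, or $P$, \emph{serves} $O$.
\end{lemma}
\begin{proof}
The budget $|O|$ gives a prefix $P$ with $|P|\le|O|\le n_\sigma$ and
$f(P)\ge\alpha W_\sigma\varphi_\sigma(O)$. By \eqref{eq:past}, and by \eqref{eq:future}
for the later stages, $f(P)\le W_\sigma(\varphi_\sigma(P)+\eta)$. Hence
$\varphi_\sigma(P)\ge(\alpha-\eta)\varphi_\sigma(O)>\eta$. By \eqref{eq:future} this
forces $|P|>n_{\sigma-1}$.
\end{proof}

We use two kinds of stages repeatedly.
\begin{itemize}
\item A \emph{test} for an earlier element $z$ has one group and
$\varphi_\sigma(S)=\one[z\notin S]\,p_1(S)$. A chain $X$ that serves $V_\sigma$ has
$z\notin X[\sigma-1]$ and $X[\sigma]\cap V_\sigma\ne\emptyset$.
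\item A \emph{ladder} has groups $D_0,\dots,D_m$. With $q=1+\eta$, their values are
$v_0=1$ and $v_t=q^t-q^{t-1}$. Writing $O_t=D_0\cup\dots\cup D_t$, the sizes satisfy
$|D_{t+1}|\ge q^m|O_t|/\eta$. The function is
$\varphi_\sigma(S)=\sum_th_t(S)\,v_t\,p_t(S)$, where each $h_t$ is a convex combination
of indicators $\one[z\notin S]$ of earlier elements.
\end{itemize}
In a ladder, $\varphi_\sigma(O_t)=q^t$, and a set of size at most $|O_t|$ collects at
most $\eta$ from the groups after $D_t$. So if a prefix $P$ of $X$ serves $O_t$, then
\begin{equation}\label{eq:ladder}
\sum_{s\le t}h_s(P)\,v_s\,p_s(X[\sigma])\ge(\alpha-2\eta)q^t .
\end{equation}
We write $u_t(X)=\sum_{s\le t}v_s\,p_s(X[\sigma])$ for the share of $O_t$ held by $X$.

\subsection{Two chains and disjoint chains}
The next proof marks each of the two chains by an element and forces them to be
disjoint. It then shifts the value of new elements slowly from one chain to the other.
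At some budget the lead must change, and there the chains have to divide the optimal
solution between them.

\begin{theorem}\label{thm:two}
$\rho_1=\infty$ and $\rho_2=4$.
\end{theorem}
\begin{proof}
Let $1/\eta$ be a large integer, $m=\eta^{-2}$ and $r_t=t/m$. The stages are as follows.
\begin{enumerate}
\item Stage $1$ has a single element $x$, with $\varphi_1(S)=\one[x\in S]$.
\item Stage $2$ is a test for $x$.
\item For every $y\in V_2$ there is a ladder with
$h_t(S)=(1-r_t)\one[y\notin S]+r_t\one[x\notin S]$.
\item After all the ladders, there is a test for every element of every ladder.
\end{enumerate}
Consider a family with factor $1/\alpha$, where $\alpha>2\eta$. By stage $1$, some chain
$X$ starts with $x$. By stage $2$, a different chain $Y$ has an element
$y\in Y[2]\cap V_2$. As $\eta$ is arbitrary, $\rho_1=\infty$.

Now suppose that $X$ and $Y$ are the only chains and that $\alpha>1/4+5\eta$. Let
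$\sigma$ be the ladder for $y$. An element of $V_\sigma$ lying in both $X[\sigma]$ and
$Y[\sigma]$ would leave its test unserved. Hence
\begin{equation}\label{eq:share}
u_t(X)+u_t(Y)\le q^t\qquad(0\le t\le m).
\end{equation}

\textbf{Case 1.} $X$ serves $O_t$. The serving prefix contains $x$, so
$h_s(P)\le1-r_s=1-r_t+(t-s)/m$. Moreover
\[
\frac1m\sum_{s\le t}v_s(t-s)=\frac1m\sum_{s<t}q^s\le\frac{q^t}{m\eta}=\eta q^t .
\]
Thus \eqref{eq:ladder} gives $(1-r_t)u_t(X)\ge(\alpha-3\eta)q^t$. This is impossible for
$t=m$.

\textbf{Case 2.} $Y$ serves $O_t$. The serving prefix contains $y$, so
$h_s(P)\le r_s\le r_t$ for $s\le t$. Thus $r_tu_t(Y)\ge(\alpha-2\eta)q^t$. This is
impossible for $t=0$.

One of the cases holds for each index. So for some $t\ge1$, Case 1 holds at $t-1$ and
Case 2 holds at $t$. Put $r=r_t$. Then
\[
(1-r)u_t(X)\ge(1-r_{t-1})u_{t-1}(X)-\frac{q^t}{m}
\ge(\alpha-3\eta)q^{t-1}-\eta^2q^t\ge(\alpha-5\eta)q^t .
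\]
Multiply this by $r$, multiply the inequality of Case 2 by $1-r$, and add. With
\eqref{eq:share} we obtain
\[
(\alpha-5\eta)q^t\le r(1-r)\bigl(u_t(X)+u_t(Y)\bigr)\le q^t/4,
\]
a contradiction. Letting $\eta\to0$ gives $\rho_2\ge4$, and Theorem~\ref{thm:pg} gives
$\rho_2\le4$.
\end{proof}

A simpler argument shows that the overlap between the chains of $\CR$ is necessary.

\begin{theorem}\label{thm:disj}
For every $\ell$ and every $1\le\rho<2$, some instance has no family of $\ell$ pairwise
disjoint chains with factor $\rho$.
\end{theorem}
\begin{proof}
Choose $\eta$ with $\alpha=1/\rho>1/2+3\eta$, and an integer $L$ with $q^{-L}\le\eta$.
Stage $1$ is as before. Stages $2,\dots,\ell+1$ are ladders with
$h_t(S)=\one[z_t\notin S]$, long enough that every element of an earlier stage occurs as
$z_t$ for $L$ consecutive indices.

Fix a ladder $\sigma$. If different chains $X$ and $Y$ served $O_{t-1}$ and $O_t$, then
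\eqref{eq:ladder} would give $u_t(X)+u_t(Y)\ge(2\alpha-5\eta)q^t>q^t$, which contradicts
disjointness. So one chain $X$ serves every $O_t$. Suppose that $X[\sigma-1]$ contains an
element $z$ of an earlier stage, and let $t$ be the last index of the run of $z$. Then the
left side of \eqref{eq:ladder} is at most $q^{t-L}\le\eta q^t$, which is impossible. Hence
$X$ served no set in an earlier stage. The $\ell+1$ stages therefore need $\ell+1$
different chains.
\end{proof}

\subsection{Many chains}
We now build a stage that forces one element into
$\Omega(\epsilon^{-1}\log(1/\epsilon))$ chains. Later stages penalize this element by
$\Theta(\epsilon)$, which disqualifies all those chains. Non-negativity leaves room for
$\Theta(1/\epsilon)$ such penalties.

Let $K\ge1000$ be an integer, $\kappa=1/(2K)$ and $\eta=\kappa/4$. In this subsection put
$v_j=(1+200\kappa)^j$, and let $m=\Theta(K\log K)$ be the largest index with
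$v_m\le\kappa^{-1/4}$. For a set $Z$ of at most $K$ earlier elements, the
\emph{$Z$-stage} has groups $D_0,\dots,D_m$ with $|D_0|=\kappa N$ and $|D_j|=v_j^2N$ for
$j\ge1$, where $N$ is suitably large.

Given $S$, let $R$ contain each $j\in\{1,\dots,m\}$ independently with probability
$p_j(S)$. Let $M=\max_{j\in R}v_j$, with $M=0$ if $R=\emptyset$. Define
\[
\varphi_\sigma(S)=\Bigl(1-\frac{|S\cap Z|}{K}\Bigr)\bigl(p_0(S)+\E[M]\bigr).
\]
This has the form \eqref{eq:term}, because a maximum of non-negative weights is monotone
and submodular. The sets $Q_j=D_0\cup D_j$ satisfy $\varphi_\sigma(Q_j)=1+v_j$.

\begin{lemma}\label{lem:many}
Let $\alpha\ge1-\kappa/4$. In a $Z$-stage, for $1\le j\le m$:
\begin{itemize}
\item[a)] a prefix serving $Q_j$ avoids $Z$ and contains at least half of $D_0$;
\item[b)] no chain serves both $Q_i$ and $Q_j$ with $1\le i<j$.
\end{itemize}
\end{lemma}
\begin{proof}
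Let $P$ serve $Q_j$, and define $R$ and $M$ from $P$. We have $|P|\le|Q_j|$,
$\varphi_\sigma(P)\ge(1-\kappa/2)(1+v_j)$ and $v_j\ge1$. Therefore
\begin{equation}\label{eq:moments}
\E\sum_{s\in R}v_s^2\le(1+\kappa)v_j^2,\qquad
(1-\kappa)v_j\le\E[M]\le(1+\kappa)v_j .
\end{equation}
The last bound follows from the first, since
$(\E[M])^2\le\E[M^2]\le\E\sum_{s\in R}v_s^2$.

a) By \eqref{eq:moments},
\[
p_0(P)\ge(1-\kappa/2)(1+v_j)-(1+\kappa)v_j\ge1-2\kappa v_j\ge1/2 .
\]
Also $1-|P\cap Z|/K\ge(1-\kappa/2)/(1+\kappa)>1-2\kappa=1-1/K$, so $P\cap Z=\emptyset$.

b) Suppose that prefixes $P$ and $P'$ of one chain serve $Q_i$ and $Q_j$. Write $R,M$ and
$R',M'$ for their random variables, and put $v=v_i$, $v'=v_j$ and $\gamma=v'/v$. Then
$1+200\kappa\le\gamma\le\kappa^{-1/4}$. By \eqref{eq:moments}, $\E[M']>\E[M]$, so
$P\subseteq P'$. We can thus couple the random sets so that $R\subseteq R'$.

Let $I$ be the indicator of $M'>M$. If $I=1$ and $M>0$, the two maxima are attained at
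different indices of $R'$. Hence $\sum_{s\in R'}v_s^2\ge M'^2+M^2I$ always. Expanding the
squares and using \eqref{eq:moments} gives
\[
\E[(M-v)^2]\le3\kappa v^2,\qquad
\E[(M'-v')^2]+\E[M^2I]\le3\kappa v'^2 .
\]
Since $v^2\le2M^2+2(M-v)^2$, it follows that $\E[I]\le12\kappa\gamma^2$. Next,
$M'\le\frac32v'+(M'-v')^2/(2v')$, and so
\[
v'-v-2\kappa v'\le\E[M'-M]\le\E[M'I]\le18\kappa\gamma^2v'+\tfrac32\kappa v' .
\]
Dividing by $v'$ yields $1-1/\gamma\le22\kappa\gamma^2$. If $\gamma\le2$, this gives
$\gamma-1\le176\kappa$, a contradiction. If $\gamma>2$, it gives $1/2<22\sqrt\kappa$,
which is false for $\kappa\le1/2000$.
\end{proof}

\begin{theorem}\label{thm:many}
For every $0<\epsilon\le1/8000$, there is a unit-cost instance on which every family with
factor $1+\epsilon$ has $\Omega(\epsilon^{-2}\log(1/\epsilon))$ chains. There is also a
monotone instance that requires $\Omega(\epsilon^{-1}\log(1/\epsilon))$ chains.
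\end{theorem}
\begin{proof}
Take $K=\lfloor1/(8\epsilon)\rfloor$, so that $\alpha=1/(1+\epsilon)\ge1-\kappa/4$. The
instance has $K$ consecutive rounds of stages. Round $t$ contains a $Z$-stage for every
set $Z$ of $t-1$ elements from earlier rounds. Let $\sigma_t$ be the last stage of round
$t$, and $\sigma_0=0$.

Fix a family with factor $1+\epsilon$. We claim that for each $t\le K$ there is a set $Z_t$
of $t$ elements from the first $t$ rounds such that at least $tm/2$ chains $X$ satisfy
$X[\sigma_t]\cap Z_t\ne\emptyset$. This is trivial for $t=0$.

Given $Z_{t-1}$, consider the $Z_{t-1}$-stage of round $t$. By Lemmas~\ref{lem:serve}
and~\ref{lem:many}, the sets $Q_1,\dots,Q_m$ are served by $m$ different chains. The serving
prefix of such a chain $X$ contains $X[\sigma_{t-1}]$ and avoids $Z_{t-1}$. So none of these
chains was counted for $t-1$. Each of the $m$ prefixes contains at least half of $D_0$,
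hence some $z\in D_0$ lies in at least $m/2$ of them. The set $Z_t=Z_{t-1}\cup\{z\}$ proves
the claim for $t$.

The family therefore has at least $Km/2=\Omega(K^2\log K)$ chains. The instance consisting
of the first stage alone is monotone, and it requires $m$ chains.
\end{proof}

Combining Theorem~\ref{thm:many} with Theorem~\ref{thm:cr} for an exact solver ($\beta=1$)
determines the trade-off.

\begin{corollary}
As $\ell\to\infty$, both $\rho_\ell$ and $\rho^{\rm knap}_\ell$ equal
$1+\Theta(\sqrt{\log\ell/\ell})$. Restricted to monotone functions, both equal
$1+\Theta(\log\ell/\ell)$.
\end{corollary}

\section{Conclusions}\label{sec:con}
We have studied how well a few growing sets can serve all budgets for a non-monotone
submodular function. For unit costs, two sets achieve the factor $4$ and no less. The
factor $1+\epsilon$ takes $\Theta(\epsilon^{-2}\log(1/\epsilon))$ sets, which is
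$\Theta(1/\epsilon)$ times as many as for monotone functions. Three questions remain open.
Do three chains already beat $4$? What is the exact value of $\rho_2^{\rm knap}$? Where
between $2$ and $4$ is the limit for many pairwise disjoint chains with unit costs?

\end{document}
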